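\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\myrule{\hrule width \columnwidth height .4pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\neigh}[1]{\mathcal{N}_{#1}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\slope}{\operatorname{sl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Self-triggered versus time-triggered coordination with ternary controllers: tight worst-case communication costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much communication self-triggering can save in a basic coordination task. Identical deterministic single integrators, with ternary controls, memory and synchronized clocks, poll their neighbors for relative measurements. Starting from states of range $R$, they must bring neighbors within $\eps$ of each other and keep the average within $\eps$ of its initial value. We count the polls per agent, in the worst case over connected graphs of any size with a fixed degree bound $d\ge3$. With $L=R/\eps$, we prove that the optimal cost is $\Theta(L)$ for self-triggered protocols and $\Theta(L^2/\log L)$ for time-triggered ones. The second lower bound persists when the agents have identifiers and exchange arbitrary messages. We then give two variants of the optimal protocol: one needs no knowledge of $R$ or $d$, and the other tolerates polynomially small measurement errors. As a consequence of our analysis, fractional locally optimal load balancing with loads at most $L$ has distributed round complexity $\Theta(L^2/\log L)$ for every fixed degree bound $d\ge3$.
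\end{abstract}

\section{Introduction}

Self-triggered coordination is meant to save communication: each agent uses what it has measured to decide when to measure again. De Persis and Frasca~\cite{DF} showed that ternary controllers suit this purpose, because a known speed limit lets an agent predict how long its information stays useful. They also bounded the number of polls needed to reach accuracy $\eps$. Their bound is proportional to $1/\eps^2$ and to an initial energy, which in general grows with the network.

An upper bound for one protocol leaves two questions open. How many polls does a given accuracy really require? And is self-triggering needed to attain that number, or would a well-designed periodic protocol do as well? The second question calls for a lower bound against \emph{every} time-triggered controller, including nonlinear ones with memory.

\subsection*{Statement and summary of contributions}

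We answer both questions for the task solved by the gossip protocol of~\cite{DF}, which is to bring neighbors within $\eps$ while preserving the average. The agents have the sensors and actuators of Protocol~A in~\cite{DF}, and exact clocks started together. Unlike in~\cite{DF}, they have memory and may plan control switches between polls. Let $R$ be the initial range and $L=R/\eps$. In the worst case over connected graphs with a fixed degree bound $d\ge3$, the optimal number of polls per agent is
\begin{align*}
&\Theta(L) &&\text{with self-triggering,}\\
&\Theta(L^2/\log L) &&\text{with time-triggering.}
\end{align*}
Neither cost depends on the number of agents. The precise statement is in Section~\ref{sec:model}.

Both upper bounds come from one protocol, designed in Section~\ref{sec:upper}. It repeatedly solves a linear system on the graph. The logarithm of an agent's entry in the solution tells the agent \emph{when} the relevant information will arrive. We make this logarithm change at a bounded rate, so each solution predicts the polling times for the next one. The prediction principle of~\cite{DF} is thus applied to an auxiliary variable in place of the state.

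The lower bounds are proved in Section~\ref{sec:lower}. The time-triggered one extends to independent, identically distributed random schedules, provided that the final states must lie in the initial range. Hence random asynchrony alone does not give the saving. Section~\ref{sec:robust} treats measurement errors and delays. Section~\ref{sec:edge} draws the consequences for gossip and for load balancing.

The separation concerns guarantees which are uniform in the network size. The graphs that exhibit it have at least exponentially many nodes in $L$, and we claim no such gap for a fixed graph as $\eps\to0$.

\subsection*{Literature review}

The scheme of~\cite{DF} has been extended to noisy channels~\cite{STD} and to adversarial agents~\cite{MWI}. Communication effort in consensus is optimized in~\cite{SCP}. The comparison of event-based and periodic sampling goes back to~\cite{AB}, and the survey~\cite{NGC} points out the lack of such comparisons for networks. Meister et al.~\cite{MALA} give one for noisy integrators with a level-triggering rule, and find that periodic sampling is better for many agents. Our task is different, and we optimize over all protocols on both sides.

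The closest work is by Feuilloley, Hirvonen and Suomela~\cite{FHS}, who study the same target in synchronous message-passing networks under the name of locally optimal load balancing. For divisible loads they prove a lower bound of $\Omega(L)$ rounds, which is tight on paths and cycles. For general graphs they give an upper bound polynomial in $L$ and in the degree. We close this gap for every fixed degree, and show that self-triggered agents need far fewer polls than rounds.

Several ingredients of our proofs are borrowed. Matching high nodes fractionally with nearby low nodes is the approach of~\cite{FHS}. The dichotomy by which an agent either obtains a share of its request or loses most of its partners comes from~\cite{BCS}. Sleeping until an approximately known arrival time is used for breadth-first search in~\cite{CDHP}, and communication by small motions appears in~\cite{DDPS}. Our envelope update follows the classical proof of Tietze's extension theorem. The hard networks are built on the cluster trees of Kuhn, Moscibroda and Wattenhofer~\cite{KMW,CL}, whose required property we prove for completeness.

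\paragraph*{Notation}
Logarithms are in base two. Inequalities between vectors or matrices are entrywise. For a vector $v$ indexed by the nodes of a graph, $\av(v)$ is its average. Its \emph{slope} $\slope(v)$ is the maximum of $|v_i-v_j|$ over the edges.

\section{System definition and main result}\label{sec:model}

Let $G=(I,E)$ be a connected undirected graph with $n\ge2$ nodes. Agent $i$ has neighbors $\neigh{i}$, which it numbers in an arbitrary order, and degree $d_i\le\dmax$. Its state obeys
\[
\dot x_i=u_i,\qquad u_i\in\{-1,0,+1\},\qquad x_i(0)=\bar x_i .
\]
A \emph{poll} by $i$ at time $t$ returns the readings $x_j(t)-x_i(t)$, $j\in\neigh{i}$. All clocks start at $t=0$ and have unit rate.

A \emph{self-triggered protocol} is a deterministic rule, common to all agents. At time zero and after each poll, it selects the agent's next polling time (possibly $+\infty$) and a piecewise constant control to apply until then. The selection depends on the agent's degree and on its readings so far. Bounded time intervals must contain finitely many polls. The protocol is \emph{time-triggered} if the polling times do not depend on the readings. Periodic sampling is a special case.

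The target is the set of \emph{practical average consensus}
\[
\A(\bar x)=\{x\in\R^n:\ \slope(x)<\eps,\ |\av(x)-\av(\bar x)|<\eps\}.
\]
The time cost and the communication cost are
\begin{align*}
T&=\inf\{t\ge0:\ x(s)\in\A(\bar x)\text{ for all }s\ge t\},\\
C&=\max_{i\in I}\ \#\{\text{polls by $i$ in }[0,T]\}.
\end{align*}
Given $R$, $\eps$ and $d$, an \emph{instance} consists of a graph with $\dmax\le d$, numberings of the neighbors, and an initial condition with $\max_i\bar x_i-\min_i\bar x_i\le R$. A protocol may depend on $R,\eps,d$, and must have $T<\infty$ on every instance. Let $C_{\rm st}$ be the least worst-case value of $C$ among self-triggered protocols, and $C_{\rm tt}$ the least among time-triggered ones.

\begin{theorem}[Optimal communication costs]\label{thm:main}
Fix $d\ge3$. As $L=R/\eps\to\infty$,
\[
C_{\rm st}=\Theta(L),\qquad C_{\rm tt}=\Theta\!\left(\frac{L^2}{\log L}\right),
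\]
with constants which depend only on $d$.
\end{theorem}

The proof is completed at the end of Section~\ref{sec:lower}. By rescaling states and time, \emph{we take $\eps=1$ and $R=L\ge1$ from now on}.

\section{An optimal self-triggered protocol}\label{sec:upper}

The protocol has one integer parameter $\kappa\ge4$. We write
\[
q=2^\kappa,\qquad \Lambda=q^2,\qquad \sigma=\log(8\dmax).
\]
The agents do not use $\sigma$. They first compute their destinations, while staying close to their rest positions $\bar x_i$, and then move.

\subsection{Slots and sweeps}

Time is divided into slots of unit length. Every agent polls at $t=0$ and stores the differences $\bar x_j-\bar x_i$. Fix a bijection $\psi:\R\to(-\frac18,\frac18)$. Agent $i$ \emph{shows} a number $m$ in a slot by moving at once to $\bar x_i+\psi(m)$ and stopping there. A neighbor which polls at the end of the slot recovers $m$, because it knows its own displacement. Showing a number requires no poll.

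Let $P_{ij}=1/(2d_i)$ for $j\in\neigh{i}$, and $P_{ij}=0$ otherwise. The rows of $P$ sum to $\frac12$, so
\[
H=(\Id-P)^{-1}=\sum_{m\ge0}P^m
\]
is nonnegative, with row sums $2$. We approximate multiplication by $H$ with few polls. Suppose that each agent has a \emph{window} $W_i\subseteq\{0,\dots,S\}$. Let $D_s$ be the diagonal matrix whose $i$th entry is $1$ if $s\in W_i$ and $0$ otherwise, and let $Q_s=\Id-D_s+D_sP$.

A \emph{forward sweep} with input $v$ is the recursion
\begin{equation}\label{eq:fwd}
p(-1)=0,\qquad p(s)=Q_s\,p(s-1)+D_sv,
\end{equation}
for $s=0,\dots,S$. Each step takes one slot, in which agent $i$ shows $p_i(s-1)$ and polls only if $s\in W_i$. The output is $p(S)=Kv$, where
\[
K=\sum_{s=0}^S Q_S\cdots Q_{s+1}D_s .
\]

A \emph{backward sweep} with input $c$ is the recursion
\begin{equation}\label{eq:bwd}
z(S)=c,\qquad z(s-1)=Q_s^\top z(s),
\end{equation}
for $s=S,\dots,0$. Agent $i$ shows $z_i(s)/(2d_i)$ if $s\in W_i$, and zero otherwise. It polls only if $s$ lies in the window of one of its neighbors. The output is $\sum_sD_sz(s)=K^\top c$.

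\subsection{The protocol}

Agent $i$ keeps a tentative destination $y_i$ and two \emph{envelopes} $\alpha_i$, $\omega_i$. These are stored and shown relative to $\bar x_i$, so no absolute state is needed. The aim is to squeeze $y$ between envelopes of small slope. The work is divided into \emph{stages}, each of which reduces a bound $b$ on $\omega_i-\alpha_i$ to $2b/3$. Within a stage, we call $i$
\[
\text{a \emph{source} if } y_i-\alpha_i>\tfrac{2b}3,\qquad
\text{a \emph{sink} if } \omega_i-y_i>\tfrac{2b}3 ,
\]
and we define its excess as $\xi_i=\max\{0,y_i-\alpha_i-\frac{2b}3\}$. The parameters of the stage are
\[
r=10\sqrt{\Lambda b},\quad M=q+1+\Big\lceil\frac{2(r+3)}\kappa\Big\rceil,\quad S=\kappa(M+5).
\]
Since $b\le\Lambda$ and $\kappa\ge4$,
\begin{equation}\label{eq:S}
S+2\le20\Lambda+\kappa(q+7)+8\le21\Lambda .
\end{equation}

\medskip\myrule\smallskip
\noindent\hfill\textbf{Protocol W} (agent $i$)\hfill\mbox{}
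\smallskip\myrule\smallskip
\begin{algorithmic}[1]
\STATE poll; set $y_i=\alpha_i=\omega_i=\bar x_i$ and $b=\Lambda$;
\STATE $4\Lambda$ times: $\alpha_i\leftarrow\min\{\alpha_i,\min_{j\in\neigh{i}}\alpha_j+\frac14\}$;
\STATE $4\Lambda$ times: $\omega_i\leftarrow\max\{\omega_i,\max_{j\in\neigh{i}}\omega_j-\frac14\}$;
\WHILE{$b>\frac14$}
\STATE set $a_i=1$ and $\lambda_i=-1$;
\FOR{$M$ iterations}
\STATE show $\lambda_i$, poll, and set $W_i=\{\lambda_i,\dots,\lambda_i+6\kappa\}\cap\{0,\dots,S\}$;
\STATE compute $\hat g=Ka$ by a forward sweep;
\STATE set $c_i=b/(3\hat g_i)$ if $i$ is a sink, else $c_i=0$;
\STATE compute $\zeta=K^\top c$ by a backward sweep;
\STATE let $\tilde a_i$ be the largest number in $[0,a_i]$ with $\tilde a_i\zeta_i\le\xi_i$;
\STATE compute $K\tilde a$ by a forward sweep;
\STATE $y_i\leftarrow y_i-\tilde a_i\zeta_i+c_i(K\tilde a)_i$;
\STATE $\lambda_i\leftarrow\lfloor-\log\hat g_i\rfloor$;
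\STATE if $i$ is not a source, $a_i\leftarrow a_i/q$;
\ENDFOR
\STATE $\phi_i=\min\{1,\max\{0,(r+1-\lambda_i)/r\}\}$;
\STATE $\alpha_i\leftarrow\max\{\alpha_i,\ \omega_i-b+\frac b3\phi_i\}$;
\STATE $\omega_i\leftarrow\min\{\omega_i,\ \alpha_i+\frac{2b}3\}$, and then $b\leftarrow\frac{2b}3$;
\ENDWHILE
\STATE clip $y_i-\bar x_i$ to $[-\Lambda,\Lambda]$, return to the rest position, and move to $y_i$ in $32\Lambda$ equal steps, one per slot.
\end{algorithmic}
\smallskip\myrule\medskip

In each iteration a sink $i$ requests the amount $b/3$, split among the agents $j$ in proportion to $K_{ij}a_j$. Agent $j$ is thereby asked for $a_j\zeta_j$, and grants as much as its excess allows. The timetable of the slots depends only on $\kappa$. The self-triggering is in lines 7 and 14, which select the slots in which an agent polls.

\begin{theorem}[Convergence and costs]\label{thm:W}
On every instance, Protocol~W stops after $O(\Lambda^2/\log\Lambda)$ slots. Each agent polls $O(\Lambda(1+\sigma/\kappa))$ times, at least one slot apart. The constants are absolute. If $\Lambda\ge\sigma^2L$, the final state $x^*$ satisfies
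\[
\slope(x^*)\le\tfrac34,\quad \av(x^*)=\av(\bar x),\quad
\min_j\bar x_j\le x_i^*\le\max_j\bar x_j .
\]
\end{theorem}

\subsection{Convergence analysis}

For the weights $a$ at the start of an iteration, define
\[
g=Ha,\qquad \ell_i=-\log g_i .
\]
As $q^{-M}\le a_i\le1$, we have $-1\le\ell_i\le\kappa M$. From $g=a+Pg$ we get $g_i\ge g_j/(2d_i)$ for $j\in\neigh{i}$, and hence
\begin{equation}\label{eq:harnack}
\slope(\ell)\le\log(2\dmax)=\sigma-2 .
\end{equation}
The first lemma shows that $i$ only needs to poll just after slot $\ell_i$.

\begin{lemma}[Short windows suffice]\label{lem:window}
For any windows, $0\le K\le H$. If each $W_i$ contains all the integers in $(\ell_i,\ell_i+5\kappa]$, then $(H-K)a\le g/q$.
\end{lemma}
\begin{IEEEproof}
For $v\ge0$, induction in~\eqref{eq:fwd} gives $0\le p(s)\le Hv$, which proves the first claim. Now take $v=a$ and $e(s)=g-p(s)$. We show by induction that
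\begin{equation}\label{eq:err}
e_i(s)\le2^{-s}+(s+1)q^{-5}g_i,\qquad s=-1,\dots,S .
\end{equation}
For $s=-1$ this says $g_i\le2$. For $s\ge0$ there are three cases.

If $s\le\ell_i$, then $e_i(s)\le g_i\le2^{-s}$.

If $s\in W_i$, then $e_i(s)=(Pe(s-1))_i\le2^{-s}+sq^{-5}g_i$, because the rows of $P$ sum to $\frac12$ and $Pg\le g$.

Otherwise $s>\ell_i+5\kappa$, that is, $2^{-s}<q^{-5}g_i$. Then
\[
e_i(s)=e_i(s-1)\le2\cdot2^{-s}+sq^{-5}g_i ,
\]
which gives~\eqref{eq:err}.

Finally $2^{-S}=q^{-M-5}\le q^{-5}g_i$. By~\eqref{eq:S} and~\eqref{eq:err}, we get $e_i(S)\le21q^{-3}g_i\le g_i/q$.
\end{IEEEproof}

\begin{lemma}[The prediction is correct]\label{lem:predict}
The hypothesis of Lemma~\ref{lem:window} holds in every iteration. The value $\lambda$ computed in line 14 satisfies $\ell_i-1<\lambda_i\le\ell_i+1$, and $\slope(\lambda)\le\sigma$.
\end{lemma}
\begin{IEEEproof}
In the first iteration of a stage $\ell_i=\lambda_i=-1$, so the hypothesis holds. If it holds in some iteration, then $g/2\le\hat g\le g$. This gives the bounds on $\lambda_i$ and, with~\eqref{eq:harnack}, on $\slope(\lambda)$.

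The next weights satisfy $a/q\le a^+\le a$, so $\ell_i\le\ell_i^+\le\ell_i+\kappa$. An integer $s\in(\ell_i^+,\ell_i^++5\kappa]$ therefore satisfies $\lambda_i-1<s<\lambda_i+1+6\kappa$ and $0\le s\le S$. It lies in the next window.
\end{IEEEproof}

\begin{lemma}[Sources and sinks separate]\label{lem:separate}
Suppose that $\alpha\le y\le\omega$ and $\omega_i-\alpha_i\le b$ for all $i$ at the start of a stage. Then the iterations preserve these inequalities and $\av(y)$. After the last iteration, $\phi_i=1$ at every source and $\phi_i=0$ at every sink.
\end{lemma}
\begin{IEEEproof}
The average is preserved because $\tilde a^\top K^\top c=c^\top K\tilde a$.

No agent is both a source and a sink. A source only gives, and gives at most its excess. Afterwards $y_i-\alpha_i\ge2b/3$, so it is not a sink. A sink only receives, and receives at most $c_i(Ka)_i=b/3$. Afterwards $\omega_i-y_i>b/3$, so it is not a source. The other agents do not change $y_i$. Hence $\alpha\le y\le\omega$ persists, and the sets of sources and of sinks can only shrink.

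An agent which is a source at the end has $a_i=1$ throughout. Thus $\ell_i\le0$, $\lambda_i\le1$ and $\phi_i=1$.

Let $i$ be a sink at the end. It was a sink throughout and received less than $b/3$ in total. So it received at least $b/(3q)$ in fewer than $q$ iterations. Consider any other iteration. There $(K\tilde a)_i<\hat g_i/q$, and we only use the weaker bound
\begin{equation}\label{eq:poor}
(K\tilde a)_i\le2g_i/q .
\end{equation}
An agent $j$ with $\tilde a_j<a_j$ has given all its excess, so its weight is divided by $q$. Hence $a^+\le\tilde a+a/q$. By Lemma~\ref{lem:window}, and since $H-K\ge0$ and $\tilde a\le a$,
\[
g_i^+\le(K\tilde a)_i+((H-K)a)_i+g_i/q\le4g_i/q .
\]
Thus $\ell_i$ grows by at least $\kappa-2\ge\kappa/2$ in such an iteration, and it never decreases. In the last iteration,
\[
\ell_i\ge-1+(M-1-q)\kappa/2\ge r+2 .
\]
Therefore $\lambda_i>r+1$ and $\phi_i=0$.
\end{IEEEproof}

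\begin{IEEEproof}[Proof of Theorem~\ref{thm:W}]
We begin with the costs. There are $O(\kappa)$ stages, and $r$ decreases geometrically from $10\Lambda$. Summing over the stages,
\begin{align*}
\textstyle\sum M&=O(\kappa q+\Lambda/\kappa)=O(\Lambda/\kappa),\\
\textstyle\sum M^2&=O(\kappa q^2+\Lambda^2/\kappa^2)=O(\Lambda^2/\kappa^2).
\end{align*}
An iteration lasts $3S+4=O(\kappa M)$ slots. By Lemma~\ref{lem:predict}, the windows of $i$ and of its neighbors lie in $[\lambda_i-\sigma,\lambda_i+6\kappa+\sigma]$. Hence $i$ polls $O(\kappa+\sigma)$ times per iteration. Lines 1--3 and 21 take $O(\Lambda)$ slots. Both cost bounds follow.

Now let $\Lambda\ge\sigma^2L$. After line 3,
\begin{align*}
\alpha_i&=\min_{j\in I}\big(\bar x_j+\tfrac14\dist(i,j)\big),\\
\omega_i&=\max_{j\in I}\big(\bar x_j-\tfrac14\dist(i,j)\big),
\end{align*}
because agents at distance more than $4\Lambda\ge4L$ cannot attain these extrema. Both envelopes have slope at most $\frac14$, and
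\[
\min_j\bar x_j\le\alpha_i\le y_i\le\omega_i\le\max_j\bar x_j .
\]
Later $\alpha$ only increases and $\omega$ only decreases. In particular $\omega_i-\alpha_i\le L$ always, and Lemma~\ref{lem:separate} applies to the first stage.

Suppose that it applies to a stage, and let $\alpha',\omega'$ be the envelopes after lines 18 and 19. Clearly $\omega'_i-\alpha'_i\le2b/3$. We check that $\alpha'\le y\le\omega'$.
\begin{itemize}
\item At a sink, $\omega_i-b+\frac b3\phi_i=\omega_i-b\le\alpha_i\le y_i$. Elsewhere this expression is at most $\omega_i-\frac{2b}3\le y_i$.
\item At a source, $\phi_i=1$ gives $\alpha'_i+\frac{2b}3\ge\omega_i\ge y_i$. Elsewhere $\alpha'_i+\frac{2b}3\ge\alpha_i+\frac{2b}3\ge y_i$.
\end{itemize}
So Lemma~\ref{lem:separate} applies to every stage. At the end $\av(y)=\av(\bar x)$, $\alpha\le y\le\omega$, and $\omega_i-\alpha_i\le\frac14$.

It remains to bound the slope of the envelopes. A stage with $2b/3\ge L$ does not change them. Any other stage increases $\max\{\slope(\alpha),\slope(\omega)\}$ by at most
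\[
\frac b3\slope(\phi)\le\frac{b\sigma}{3r}=\frac\sigma{30}\sqrt{\frac b\Lambda}.
\]
The total increase is at most
\[
\frac\sigma{30}\sqrt{\frac{3L}{2\Lambda}}\ \frac1{1-\sqrt{2/3}}<0.23 .
\]
Hence $\slope(y)\le\slope(\alpha)+\frac14<0.73$. As $|y_i-\bar x_i|\le L\le\Lambda$, the clipping is inactive and $x^*=y$.
\end{IEEEproof}

\subsection{Unknown range and degree}

The protocols of~\cite{DF} use no global information. This feature can be retained.

\begin{corollary}
There is a self-triggered protocol, depending only on $\eps$, with $T<\infty$ and $C=O(\sigma^3L)$ on every instance.
\end{corollary}
\begin{IEEEproof}
Run Protocol~W for $\kappa=4,5,\dots$, always with input $\bar x$. Each run uses the final state of the previous one as rest position, and its initial poll reveals the differences between rest positions.

Consider the first run with $\Lambda\ge\sigma^2L$. By its end, each agent has polled $O(\sigma^3L)$ times. This run and all later ones end in the convex set $\{x:\slope(x)\le\frac34,\ \av(x)=\av(\bar x)\}$. Signals displace an agent by less than $\frac18$, and the steps in line 21 have size at most $\frac1{16}$. So from then on the state is at distance less than $\frac18$ from that set in the maximum norm, and it belongs to $\A(\bar x)$.
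\end{IEEEproof}

\section{Lower bounds}\label{sec:lower}

\subsection{Self-triggered protocols}

The next proof adapts the path argument of~\cite{FHS} from rounds to polls.

\begin{proposition}\label{prop:ring}
For $d\ge2$, we have $C_{\rm st}>(L-1)/2$.
\end{proposition}
\begin{IEEEproof}
Let $t_0<t_1<\cdots$ be the polling times, and $w(t)$ the displacement, of an agent of degree two whose readings are all zero. If it stops polling, set the remaining times to $+\infty$. Take a long ring, with $\bar x_i=0$ on one half and $\bar x_i=L$ on the other. Let $\delta_i$ be the distance from $i$ to the opposite half.

We claim that, up to time $t_m$, every agent with $\delta_i>m$ has displacement $w$ and polling times $t_0,\dots,t_m$. This is clear for $m=0$. If it holds for $m$ and $\delta_i>m+1$, then $i$ and its neighbors have equal states up to $t_m$. So all readings of $i$ up to $t_m$ vanish, and the claim holds for $m+1$.

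Take $m=\lfloor(L-1)/2\rfloor$. Two agents with $\delta_i=m+1$, on opposite sides of a junction, are at distance $2m+1\le L$. Their states differ by $L$ up to time $t_m$. Hence $T\ge t_m$ and $C\ge m+1$.
\end{IEEEproof}

\subsection{Schedules which ignore the readings}

Here we give the agents more power. They know $n$ and their absolute states, and they have distinct identifiers in $\{1,\dots,n\}$. A poll may return the whole memory of each neighbor, as it was just before the poll. The \emph{$\rho$-view} of $i$ is the ball of radius $\rho$ around $i$, together with the degrees, neighbor numberings, identifiers and initial states in it.

\begin{theorem}[Locality bound]\label{thm:local}
There is $c_0>0$ such that the following hold for large $L$. Consider all connected graphs with $\dmax\le3$ and all $\bar x\in\{0,L\}^n$.
\begin{enumerate}
\item[(a)] Suppose that $y_i$ is a function of $n$ and of the $\rho$-view of $i$, and that always $\slope(y)\le1$ and $|\av(y)-\av(\bar x)|\le1$. Then $\rho\ge c_0L^2/\log L$.
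\item[(b)] Suppose that the agents draw their sets of polling times in $[0,t^*]$ independently from a fixed distribution, with expected cardinality $\bar C$. Suppose that on each instance $x(t^*)\in\A(\bar x)\cap[0,L]^n$ with probability at least $0.99$. Then $\bar C\ge c_0L^2/\log L$.
\end{enumerate}
\end{theorem}

Part (b) covers Poisson clocks and periodic clocks with random phases.

For the proof, fix an integer $k\ge1$. Let $\beta$ be the least power of two with $\beta\ge4(k+1)$, and let $h=(k+2)\log\beta$. The next lemma is a version of the construction in~\cite{KMW}.

\begin{lemma}\label{lem:kmw}
There is a finite connected graph $B$, with degrees less than $2^h$, whose nodes are divided into layers $U_0,\dots,U_{k+1}$ such that:
\begin{enumerate}
\item[(i)] edges join consecutive layers, each node of $U_l$ with $l\ge1$ has a neighbor in $U_{l-1}$, and $|U_l|\le4^{-l}|U_0|$;
\item[(ii)] the balls of radius $k$ around all nodes of $U_0$, and around some node of $U_1$, are isomorphic rooted trees.
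\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A \emph{word} is a finite sequence of letters from $\{1,\dots,k+1\}$ in which no letter $j$ is immediately followed by $j+1$. For each word $v$ of length $|v|\le k+1$, take a set $V_v$ of $\beta^{2k+2-|v|}$ nodes. Join $V_v$ to $V_{vj}$ by disjoint complete bipartite graphs which cover both sets, each with $\beta^j$ nodes in $V_v$ and $\beta^{j-1}$ in $V_{vj}$.

The \emph{labels} of a word are $0,\dots,k$ and its last letter, if any. For a label $\nu$, let $v\circ\nu$ be $v$ without its last letter if that letter is $\nu$, and $v$ followed by $\nu+1$ otherwise. If $|v|\le k$, a node of $V_v$ has exactly $\beta^\nu$ neighbors in $V_{v\circ\nu}$ for each label $\nu$, and no others. All degrees are less than $\beta^{k+2}=2^h$.

These neighbor counts are preserved in covering graphs. Given a graph with edge set $F$, consider the cover with nodes $(u,z)$, $z\in\mathbb{Z}_2^F$, in which crossing an edge flips the corresponding bit. A cycle of the cover projects to a closed non-backtracking walk that uses each edge an even number of times. So the girth at least doubles. Repeat until the girth exceeds $2k+1$, and let $B$ be a connected component.

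Counting edges in $B$ gives $|V_v|=\beta^{-|v|}|V_\emptyset|$. With $U_l=\bigcup_{|v|=l}V_v$, property (i) follows.

For (ii), define equivalences on words of any length. All words are $\sim_0$-equivalent. We set $v\sim_{t+1}v'$ if $v,v'$ have the same labels and $v\circ\nu\sim_tv'\circ\nu$ for each label. By induction, $\sim_{t+1}$ implies $\sim_t$. Whenever $vj$ and $v'j$ are words,
\begin{equation}\label{eq:child}
v\sim_tv'\ \Longrightarrow\ vj\sim_{t+1}v'j .
\end{equation}
Indeed, $vj$ and $v'j$ have the same labels. The label $j$ leads back to $v$ and $v'$. Any other label leads to a pair $vjj'$, $v'jj'$. This pair is $\sim_t$-equivalent, trivially if $t=0$, and otherwise by two applications of~\eqref{eq:child} for $t-1$.

Call a word \emph{$t$-low} if its $l$th letter from the end is at most $k-t+l$, for every $l$. We claim that any two $t$-low words are $\sim_t$-equivalent, for $0\le t\le k$. Assume this for some $t<k$, and let $v,v'$ be $(t+1)$-low. They are also $t$-low, so $v\sim_tv'$. Their last letters are at most $k-t$, so both have labels $0,\dots,k$. If $\nu\le k-t$, then $v\circ\nu$ and $v'\circ\nu$ are $t$-low, and hence $\sim_t$-equivalent. If $\nu>k-t$, both are obtained by appending $\nu+1$, and~\eqref{eq:child} applies. This proves the claim. In particular $\emptyset\sim_k1$.

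Finally, take two nodes of $V_\emptyset\cup V_1$. Their balls of radius $k$ are trees. We match them level by level, so that matched nodes at depth $l$ have $\sim_{k-l}$-equivalent words. For $l<k$ these words have length at most $k$. Two matched nodes thus have equally many neighbors in each class of $\sim_{k-l-1}$. Their predecessors in the two trees, if any, are in the same class. So their remaining neighbors can be matched within classes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
Let $k$ be the largest integer for which $68h<L$. Since $h=\Theta(k\log k)$, we have $h=\Theta(L)$ and $k=\Theta(L/\log L)$. Put
\[
\rho_0=2hk=\Theta(L^2/\log L).
\]

\emph{The network.} Replace each node of $B$ by a \emph{gadget}: a complete binary tree of depth $h$, with a path of length $h$ attached to each leaf. Call the far ends of these paths terminals. In each gadget, independently, assign distinct terminals uniformly at random to the incident edges of $B$. For each edge of $B$, join its two terminals. Choose the neighbor numberings and the identifiers uniformly at random.

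Every realization is connected, and its degrees are $1$, $2$ and $3$. All gadgets have the same size. Each agent is within $2h$ of the root of its gadget, and roots of adjacent gadgets are within $4h+1\le5h$ of each other.

Let $\bar x^+$ equal $L$ on the gadgets of even layers and $0$ on the others, and let $\bar x^-_i=L-\bar x^+_i$. Odd layers contain a fraction at most $4/15$ of the agents, so
\begin{equation}\label{eq:gap}
\av(\bar x^+)-\av(\bar x^-)\ge L/3 .
\end{equation}

Let $O$ be the set of roots in layer $0$, and let $o'$ be the root for the node of $U_1$ in Lemma~\ref{lem:kmw}(ii). By following a fixed path of $B$ down the layers, assign to each agent $i$ of layer $l$ a root $\pi(i)\in O$ within distance $2h+5hl$. In every realization, $\dist(o',\pi(o'))\le5h$ and
\begin{equation}\label{eq:near}
\frac1n\sum_i\dist(i,\pi(i))\le2h+5h\sum_{l\ge1}l4^{-l}\le5h .
\end{equation}

Going from a root to a terminal, or crossing a gadget between two terminals, takes at least $2h$ steps. So the $\rho_0$-view of a root meets only gadgets at distance less than $k$ in $B$. An isomorphism from Lemma~\ref{lem:kmw}(ii) preserves the law of the random choices in these gadgets. It also preserves the parity of the distance in $B$, which determines the initial states. We obtain two facts.
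\begin{itemize}
\item Under either initial condition, the $\rho_0$-views of all $o\in O$ have the same law.
\item The $\rho_0$-view of $o'$ under $\bar x^-$ has the same law as that of $o\in O$ under $\bar x^+$.
\end{itemize}

\emph{Part (a).} Suppose $\rho\le\rho_0$. Let $Y^\pm$ be the expectation of $y$ under $\bar x^\pm$, and let $m^\pm=Y^\pm_{\pi(o')}$. By the two facts,
\begin{equation}\label{eq:laws}
Y_o^\pm=m^\pm\quad(o\in O),\qquad Y^-_{o'}=m^+ .
\end{equation}
The assumptions on $y$, the distance bounds and~\eqref{eq:laws} give
\begin{equation}\label{eq:five}
\begin{gathered}
|m^+-m^-|\le5h,\qquad |\av(Y^\pm)-m^\pm|\le5h,\\
|\av(Y^\pm)-\av(\bar x^\pm)|\le1 .
\end{gathered}
\end{equation}
With~\eqref{eq:gap}, these five inequalities give $L/3\le15h+2$. This contradicts $68h<L$.

\emph{Part (b).} Suppose $18\bar C\le\rho_0$, and let $y$ be $x(t^*)$ clipped to $[0,L]^n$. Call a path $i=i_0,\dots,i_m$ \emph{causal} if $i_0,\dots,i_{m-1}$ have polling times $s_0>\dots>s_{m-1}$, respectively. Only agents reached from $i$ by causal paths can influence $y_i$. Erasing loops preserves causality.

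Fix a self-avoiding path of length $m$. By independence, the expected number of ways to choose one polling time for each of $i_0,\dots,i_{m-1}$ is $\bar C^m$. By exchangeability, the expected number of decreasing choices is at most $\bar C^m/m!$. Hence a self-avoiding causal path of length $\rho_0$ starts from $i$ with probability at most
\[
\frac{(3\bar C)^{\rho_0}}{\rho_0!}\le\Big(\frac{3\mathrm e\bar C}{\rho_0}\Big)^{\rho_0}\le2^{-\rho_0}.
\]
This event is determined by the $\rho_0$-view and the schedules in it. Outside the event, so is $y_i$. Therefore the equalities~\eqref{eq:laws} hold up to $2^{-\rho_0}L$, an error which enters three of the inequalities~\eqref{eq:five}. Failure of the protocol adds at most $L/100$ to each of the five. We get
\[
L/3\le15h+2+L/20+3\cdot2^{-\rho_0}L .
\]
As $3\cdot2^{-\rho_0}<1/30$, this implies $L\le68h$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
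Choose the least $\kappa\ge4$ with $4^\kappa\ge L\log^2(8d)$. Theorem~\ref{thm:W} gives $C_{\rm st}=O(L)$. If the agents poll in every slot and discard the extra readings, Protocol~W becomes time-triggered. This gives $C_{\rm tt}=O(L^2/\log L)$. The lower bound on $C_{\rm st}$ is Proposition~\ref{prop:ring}.

Now take a time-triggered protocol with worst-case cost $C$. Its polling times depend only on the degree. The proof of Theorem~\ref{thm:local}(a) uses finitely many instances, each with degrees $1$, $2$ and $3$. Let $t^*$ exceed the largest of their time costs so slightly that no further poll occurs. Then $[0,t^*]$ contains at most $3C$ distinct polling instants. Information advances by at most one edge at each instant, so $x_i(t^*)$ is a function of the $3C$-view of $i$. Since $x(t^*)\in\A(\bar x)$ on all these instances, $3C>\rho_0$.
\end{IEEEproof}

The requirement on the average is what creates the gap. Without it, the agents could execute lines 1 and 2 and move to $\alpha_i$, using $O(L)$ periodic polls, while Proposition~\ref{prop:ring} would still apply.

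\section{Robustness}\label{sec:robust}

Protocol~W encodes real numbers in positions. Its advantage does not rest on infinite precision: $O(\log\Lambda)$ bits per reading suffice.

\begin{proposition}[Measurement errors]
There are absolute constants $\gamma$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $\Lambda\ge\sigma^2(L+1)$, and let each reading have an arbitrary error of size at most $\Lambda^{-\gamma}$. Then a rounded version of Protocol~W stops in $\A(\bar x)$, within the cost bounds of Theorem~\ref{thm:W}.
\end{proposition}
\begin{IEEEproof}
Let $\delta=\Lambda^{-6}$ and $\eta=21\Lambda\delta$. We make three changes.
\begin{itemize}
\item In lines 2 and 3, shown numbers are rounded to multiples of $\delta$.
\item In the sweeps, positive shown numbers are rounded down to integer powers of $1+\delta$.
\item Line 12 uses the input $\max\{\tilde a,\delta a\}$, and the amount received in line 13 is capped at $b/3$.
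\end{itemize}
Take $\gamma\ge6$, and assume for the moment that shown numbers are decoded exactly.

Each step in lines 2 and 3 adds an error of at most $2\delta$. So the initial envelopes still enclose $\bar x$, have gap at most $L+1$, and have slope less than $0.27$.

Sweeps only add and multiply nonnegative numbers. By~\eqref{eq:S}, the output of each lies between $1-\eta$ and $1$ times the exact output for the same input. Thus $g/2\le\hat g\le g$ and~\eqref{eq:poor} remain valid. The proof of Theorem~\ref{thm:W}, with $L+1$ in place of $L$, then gives the cost bounds and $\slope(x^*)\le\frac34$. Only the conservation of the average is affected.

In an iteration, let $\mu_i=c_i(K\tilde a)_i$, so that $(1-\eta)\mu_i\le b/3$. The total amount given lies between $(1-\eta)\sum_i\mu_i$ and $\sum_i\mu_i$. Agent $i$ receives between $(1-\eta)\mu_i$ and $\mu_i+\delta b$. So $\av(y)$ changes by at most $(\eta+\delta)b=O(\Lambda^{-4})$. Over $O(\Lambda)$ iterations the change is less than $1$, if $\kappa_0$ is large.

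It remains to justify the decoding. In forward sweeps, positive values lie in $[\delta q^{-M},2]$. In backward sweeps, positive inputs are between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$, and each step widens the range by a factor $O(\dmax)$ at either end. All these numbers thus have logarithms of size $O(\sigma\Lambda)$, where $\sigma\le\sqrt\Lambda$. The other shown numbers are multiples of $\delta$ of size $O(\Lambda)$. So all shown numbers belong to an alphabet of size $\Lambda^{O(1)}$ which depends only on $\Lambda$. Let $\psi$ space this alphabet evenly in $(-\frac18,\frac18)$. For $\gamma$ large enough, decoding is exact.
\end{IEEEproof}

Small delays are also harmless. An agent which shows a number is at rest during the last three quarters of the slot, so Protocol~W is unaffected if readings are up to half a slot old. (We take the agents to be at rest before $t=0$.) If readings are half a slot old, then under any protocol $x_i(t)$ depends only on the $\lceil2t\rceil$-view of $i$. Theorem~\ref{thm:local}(a) then forces a worst-case time $\Omega(L^2/\log L)$. With this delay and fixed $d\ge3$, Protocol~W is therefore optimal in time and in polls simultaneously, up to constants.

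\section{Edge-based implementation}\label{sec:edge}

In fractional locally optimal load balancing~\cite{FHS}, nodes start with loads in $\{0,\dots,L\}$. They must compute real flows on the edges, after which the loads lie in $[0,L]$ and adjacent loads differ by at most $1$. The cost is the number of synchronous rounds of unrestricted messages (the LOCAL model), in the worst case over graphs of any size.

\begin{corollary}
For every fixed degree bound $d\ge3$, the deterministic round complexity of fractional locally optimal load balancing is $\Theta(L^2/\log L)$.
\end{corollary}
\begin{IEEEproof}
Flows preserve the average, so the lower bound follows from Theorem~\ref{thm:local}(a). For the upper bound, run lines 1--20 of Protocol~W with one round of messages per slot. We must express line 13 by edge flows. With $z$ from line 10 and $p$ from line 12, define
\[
F_{ij}=\sum_{s\in W_i}z_i(s)P_{ij}\,p_j(s-1).
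\]
Agent $i$ can compute this number and send it to $j$. Summing $z_i(s)p_i(s)-z_i(s-1)p_i(s-1)$ over $s$, and using~\eqref{eq:fwd} and~\eqref{eq:bwd}, we obtain
\[
c_i(K\tilde a)_i-\tilde a_i\zeta_i=\sum_{j\in\neigh{i}}(F_{ij}-F_{ji}).
\]
The required flow from $j$ to $i$ is the sum of $F_{ij}-F_{ji}$ over all iterations.
\end{IEEEproof}

If polls can carry messages, these flows can be executed by ternary edge controls $u_i^j=-u_j^i$, as in the gossip Protocol~C of~\cite{DF}. The average is then constant at all times, and $O(L)$ polls still suffice. The states may, however, leave the initial range during the motion.

With edge controls the motion is necessarily slow on some graphs, as the example in~\cite[Theorem~3]{FHS} shows. Join the roots of two complete binary trees of depth $m$, with states $0$ and $L=4m+2$. A state of slope less than $1$ has range less than $L/2$. So an amount of at least $(2^{m+1}-1)L/4$ must cross the middle edge, at unit rate at most. Protocol~C polls that edge at intervals $O(L)$, and hence exponentially many times in $L$. This example also shows that the cost estimates in Theorem~3 of the arXiv version of~\cite{DF} need amending. They are stated in terms of $\sum_{\{i,j\}\in E}(\bar x_i-\bar x_j)^2$, which here is only $L^2$, whereas their proof uses the Lyapunov function $\frac12x^\top x$.

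\section{Conclusions}

We have found the worst-case number of polls needed for practical average consensus on networks of bounded degree and arbitrary size. It is linear in $R/\eps$ when polling times may depend on the readings, and quadratic up to a logarithm when they may not. In both cases information must travel over $\Omega(L^2/\log L)$ edges. Self-triggering saves communication because an agent can predict when that information will pass.

Three questions remain open. First, our protocol relies on synchronized clocks, while the protocols of~\cite{DF} tolerate skews; we do not know whether a linear cost is possible under a fixed skew. Second, the optimal dependence on the degree, and on $n$ for networks of moderate size, is unknown. Third, our linear lower bound concerns identical deterministic agents, and does not exclude a further gain from randomized self-triggering.

\end{document}
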